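# A short convergence proof for the distributed proximal gradient algorithm over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the distributed proximal gradient algorithm of Jiang, Zeng, Sun and Chen for non-smooth non-convex optimization over time-varying networks. We give a short, self-contained proof of consensus, asymptotic stationarity and the $O(1/T)$ rate, under the original assumptions and for every step-size $\alpha<1/L$. The proof measures disagreement by a diameter and evaluates the objective at the proximal point of the average. One telescoping inequality then gives both stationarity and the rate. Two examples show that a subscript in the original stationarity theorem, and two remarks that follow it, need correction.

**Index Terms:** distributed optimization, proximal gradient algorithm, multi-step consensus, time-varying graphs.

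## I. Introduction

In many learning and estimation tasks, networked agents minimize the average of private non-convex costs plus a common convex regularizer. For time-varying networks, Jiang, Zeng, Sun and Chen [1] analyzed a constant-step algorithm that alternates a gradient step, a growing number of consensus rounds and a proximal step. They showed consensus, asymptotic stationarity and an $O(1/T)$ rate. Their argument uses five lemmas, two propositions and two separate descent estimates.

Centralized proximal gradient methods with errors are well understood. For convex problems, [2] treated errors in both the gradient and the proximal operator, and [3] did so for non-convex problems. When only the gradient is perturbed, the descent estimate is elementary [4, Lemma 5]. For smooth problems, [5] used the polarization identity to keep both the step length and the gradient norm in one descent inequality.

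In the distributed setting, [6] combined proximal steps with a growing number of consensus rounds for convex problems, and treated the average iterate as an inexact proximal sequence. The proof in [1] follows this route together with [2], [3], and we know of no shorter proof for this algorithm. Related non-convex algorithms were studied in [7]–[10]. The work closest to ours is [10], whose multi-step Lyapunov analysis of stochastic methods on a fixed graph evaluates the objective at the proximal point of an average. A similar auxiliary point appears earlier in distributed dual averaging [11]. We use this device, the descent estimates of [4], [5], and the classical contraction argument for stochastic matrices [12], [13]. None of these ideas is new here.

This note makes two contributions.

- It proves the convergence theorems of [1] from two short lemmas. Working with diameters removes the induction on the size of the iterates. Working with an exact proximal point removes inexact proximal operators, the description of their $\varepsilon$-subgradients, the recursion lemma of [2] and the second descent estimate.
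- It clarifies the scope of the result. The stationarity theorem of [1] is printed with a shifted subscript. We prove the version derived in its proof and show that the printed version is false. We also show that the gradient and subgradient bounds can be dropped when stationarity is measured at the local iterates.

Section II fixes notation, and Section III states the problem and the algorithm. Section IV contains the proofs, Section V gives the examples, and Section VI concludes.

## II. Preliminaries

### A. Mathematical notations & graph theory

The norm $\|\cdot\|$ is Euclidean. For a convex function $h$ and $\varepsilon\ge0$, let
$$\partial_\varepsilon h(x)=\{s:\ h(y)\ge h(x)+\langle s,y-x\rangle-\varepsilon\ \text{ for all } y\},\qquad \partial h=\partial_0h .$$
For a tuple $\mathbf y=(y_1,\dots,y_m)$ of points in $\mathbb R^n$, write
$$\bar y=\frac1m\sum_{i=1}^m y_i,\qquad D(\mathbf y)=\max_{i,j}\|y_i-y_j\|.$$
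The number $D(\mathbf y)$ is also the diameter of the convex hull of $\mathbf y$. A matrix $W=[w_{ij}]$ acts on tuples by $(W\mathbf y)_i=\sum_jw_{ij}y_j$.

At time $t$, the agents $\mathcal V=\{1,\dots,m\}$ communicate over an undirected graph with edge set $\mathcal E(t)$ and weight matrix $A(t)=[a_{ij}(t)]$.

### B. Proximal Operator

For a closed proper convex function $h$ and $\alpha>0$, let
$$\operatorname{prox}_{\alpha,h}(v)=\operatorname*{argmin}_{z}\Big\{h(z)+\frac1{2\alpha}\|z-v\|^2\Big\}.$$

**Proposition II.1** [14, Ch. 6]. *For all $v,w\in\mathbb R^n$:*

*(a) the point $z=\operatorname{prox}_{\alpha,h}(v)$ is characterized by $(v-z)/\alpha\in\partial h(z)$;*

*(b) $\|\operatorname{prox}_{\alpha,h}(v)-\operatorname{prox}_{\alpha,h}(w)\|\le\|v-w\|$.*

## III. Problem Description and Distributed Solver

The agents solve
$$\min_{x\in\mathbb R^n} f(x)=g(x)+h(x),\qquad g=\frac1m\sum_{i=1}^m g_i, \tag{1}$$
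where only agent $i$ knows $g_i$. A point $x$ is *critical* if $0\in\nabla g(x)+\partial h(x)$. The hypotheses are those of [1].

**Assumption III.1.**

(a) Each $g_i$ has an $L$-Lipschitz gradient.

(b) The function $h$ is closed, proper and convex.

(c) $\|\nabla g_i(x)\|\le G_g$ for all $i$ and $x$.

(d) Every subgradient of $h$ has norm at most $G_h$.

(e) Problem (1) has a minimizer $x^*$.

Part (a) gives the usual inequality
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2}$$
By (d) and Proposition II.1(a), every point lies within $\alpha G_h$ of the domain of $h$, for every $\alpha>0$. This domain is convex and dense, so it equals $\mathbb R^n$. Hence $h$ is finite and $G_h$-Lipschitz.

Fix $0<\alpha<1/L$ and arbitrary initial points $x_{i,1}$. For $k\ge1$, the algorithm of [1] is
$$q_{i,k+1}=x_{i,k}-\alpha\nabla g_i(x_{i,k}), \tag{3a}$$
$$\mathbf v_{k+1}=\Lambda_{k+1}\mathbf q_{k+1}, \tag{3b}$$
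$$x_{i,k+1}=\operatorname{prox}_{\alpha,h}(v_{i,k+1}). \tag{3c}$$
Here $\Lambda_k=A(t(k)+k)\cdots A(t(k))$, and $t(k)$ counts the communication rounds before iteration $k$. Our proofs use only that $\Lambda_k$ is a product of at least $k$ consecutive weight matrices.

**Assumption III.2.** There are $\eta\in(0,1)$ and an integer $B\ge1$ such that:

(a) every $A(t)$ is doubly stochastic;

(b) $a_{ij}(t)\ge\eta$ if $i=j$ or $\{i,j\}\in\mathcal E(t)$, and $a_{ij}(t)=0$ otherwise;

(c) the union of the graphs over any $B$ consecutive times is connected.

**Remark III.1.** In [1], each agent must reach all others within $B$ time slots. This implies (c), whether the information travels directly or through other agents.

## IV. Main Result

For $k\ge2$, define
$$z_k=\operatorname{prox}_{\alpha,h}(\bar v_k),\qquad s_k=\frac{\bar v_k-z_k}{\alpha}\in\partial h(z_k),\qquad \delta_k=D(\mathbf v_k).$$
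In [1], the point $z_k$ serves only to measure the inexactness of $\bar x_k$. Here the descent argument is carried out at $z_k$ itself.

We begin with the contraction produced by the consensus rounds. Put $N=mB$, $\theta=\eta^N$ and $\tau_k=(1-\theta)^{\lfloor k/N\rfloor}$, so that $\tau_k$ decays geometrically.

**Lemma IV.1.** *Under Assumption III.2, $D(\Lambda_k\mathbf y)\le\tau_kD(\mathbf y)$ for every tuple $\mathbf y$.*

*Proof.* A stochastic matrix forms convex combinations, so it does not increase $D$. It therefore suffices to show that each product $W=A(t+N)\cdots A(t+1)$ contracts $D$ by the factor $1-\theta$.

Let $S_l$ be the support of the first column of $A(t+l)\cdots A(t+1)$, with $S_0=\{1\}$. These sets are nested because the diagonals are positive. If $S_l\ne\mathcal V$, an edge leaves $S_l$ within the next $B$ times, so $S_{l+B}$ is strictly larger. Hence $S_N=\mathcal V$.

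Every positive entry of $W$ is at least $\theta$. Thus $(W\mathbf y)_i=\theta y_1+(1-\theta)c_i$, with $c_i$ in the convex hull of $\mathbf y$. This gives $D(W\mathbf y)\le(1-\theta)D(\mathbf y)$. ∎

Consensus, which is Theorem IV.1 of [1], follows directly.

**Theorem IV.1.** *Under Assumptions III.1 and III.2, for all $i$ and $k\ge2$,*
$$\max\big\{\|x_{i,k}-z_k\|,\ \|\bar x_k-z_k\|,\ \|x_{i,k}-\bar x_k\|\big\}\le\delta_k, \tag{4}$$
$$\delta_k\le\tau_k\big(D(\mathbf x_1)+2\alpha G_gk\big). \tag{5}$$
*In particular, $\delta_k$ and $\|x_{i,k}-\bar x_k\|$ tend to zero geometrically.*

*Proof.* By Proposition II.1(b), $\|x_{i,k}-z_k\|\le\|v_{i,k}-\bar v_k\|\le\delta_k$ and $D(\mathbf x_k)\le\delta_k$. Averaging gives the other two bounds in (4).

Step (3a) increases the diameter by at most $2\alpha G_g$, and steps (3b) and (3c) do not increase it. Hence $D(\mathbf q_k)\le D(\mathbf x_1)+2\alpha G_gk$, and Lemma IV.1 gives (5). ∎

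The next lemma is the only descent estimate we need. Let
$$u_k=z_{k+1}-z_k,\qquad r_k=\nabla g(z_k)+s_{k+1}.$$

**Lemma IV.2.** *Under Assumptions III.1 and III.2, for $k\ge2$,*
$$(1-\alpha L)\|u_k\|^2+\alpha^2\|r_k\|^2\le2\alpha\big(f(z_k)-f(z_{k+1})\big)+4\delta_k^2. \tag{6}$$
*Consequently, $\|u_k\|$ and $\|r_k\|$ are square-summable.*

*Proof.* Since $\Lambda_{k+1}$ is doubly stochastic, $z_{k+1}+\alpha s_{k+1}=\bar v_{k+1}=\bar q_{k+1}$. Therefore
$$u_k+\alpha r_k=\frac1m\sum_{i=1}^m\Big[x_{i,k}-z_k-\alpha\big(\nabla g_i(x_{i,k})-\nabla g_i(z_k)\big)\Big].$$
By (4), this vector has norm at most $(1+\alpha L)\delta_k\le2\delta_k$.

Since $s_{k+1}\in\partial h(z_{k+1})$, we have $h(z_{k+1})-h(z_k)\le\langle s_{k+1},u_k\rangle$. Adding (2) and multiplying by $2\alpha$ gives
$$\begin{aligned}2\alpha\big(f(z_{k+1})-f(z_k)\big)&\le2\alpha\langle r_k,u_k\rangle+\alpha L\|u_k\|^2\\&=\|u_k+\alpha r_k\|^2-\alpha^2\|r_k\|^2-(1-\alpha L)\|u_k\|^2,\end{aligned}$$
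which proves (6). Now sum (6) over $k$, using $f\ge f(x^*)$, $\alpha L<1$ and $\sum_k\delta_k^2<\infty$. ∎

To state stationarity, we use exactly the tolerance defined in [1, Lemma IV.1]:
$$\varepsilon_k=\big(G_h+\|s_k\|\big)\|\bar x_k-z_k\|+\frac1{2\alpha}\|\bar x_k-z_k\|^2. \tag{7}$$
By (4), $\varepsilon_k\le2G_h\delta_k+\delta_k^2/(2\alpha)$, so $\varepsilon_k\to0$ geometrically. Define the residual
$$R_k=\operatorname{dist}\big(0,\ \nabla g(\bar x_k)+\partial_{\varepsilon_k}h(\bar x_k)\big).$$

**Theorem IV.2.** *Under Assumptions III.1 and III.2, $\sum_{k\ge2}R_k^2<\infty$. In particular, $R_k\to0$.*

*Proof.* Since $s_k\in\partial h(z_k)$ and $h$ is $G_h$-Lipschitz, every $y$ satisfies
$$h(y)\ge h(z_k)+\langle s_k,y-z_k\rangle\ge h(\bar x_k)+\langle s_k,y-\bar x_k\rangle-\big(G_h+\|s_k\|\big)\|\bar x_k-z_k\|.$$
Thus $s_k\in\partial_{\varepsilon_k}h(\bar x_k)$, and
$$R_{k+1}\le\|\nabla g(\bar x_{k+1})+s_{k+1}\|\le\|r_k\|+L\|u_k\|+L\delta_{k+1}.$$
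The right-hand side is square-summable by Lemma IV.2 and (5). ∎

**Remark IV.1.** Theorem IV.2 of [1] is printed with $\partial_{\varepsilon_{k+1}}h(\bar x_k)$. Its proof and its rate estimate [1, (31), (34)] use matching subscripts, as we do. With the tolerance (7), the printed version is false; see Section V(1).

One could instead read $\varepsilon_{k+1}$ as the right-hand side of [1, (9b)]. This is $2G_h\sigma_k+\sigma_k^2/(2\alpha)$, where $\sigma_k=\frac1m\sum_i\|v_{i,k}-\bar v_k\|\ge\|\bar x_k-z_k\|$. That quantity is at least $\varepsilon_k$, so under this reading the printed version follows from Theorem IV.2.

The rate, which is Theorem IV.3 of [1], needs no further descent argument. As in [1], set $\bar x_0=\bar x_1$.

**Theorem IV.3.** *Under Assumptions III.1 and III.2,*
$$\frac1T\sum_{k=1}^T\|\bar x_k-\bar x_{k-1}\|^2=O(1/T),\qquad \frac1T\sum_{k=2}^TR_k^2=O(1/T).$$

*Proof.* For $k\ge2$, (4) gives $\|\bar x_{k+1}-\bar x_k\|\le\|u_k\|+\delta_k+\delta_{k+1}$, which is square-summable. Together with Theorem IV.2, this bounds both sums independently of $T$. ∎

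Since $T$ iterations use $t=\Theta(T^2)$ communication rounds, both bounds are $O(1/\sqrt t)$. This completes the proof of the theorems of [1]. The two remarks below are supplements.

**Remark IV.2 (critical points).** The vector $(v_{i,k}-x_{i,k})/\alpha$ belongs to $\partial h(x_{i,k})$ and lies within $2\delta_k/\alpha$ of $s_k$. Hence each agent satisfies
$$\operatorname{dist}\big(0,\ \nabla g(x_{i,k+1})+\partial h(x_{i,k+1})\big)\le\|r_k\|+L\|u_k\|+\Big(L+\frac2\alpha\Big)\delta_{k+1}, \tag{8}$$
with the exact subdifferential and a square-summable right-hand side. The graph of $\partial h$ is closed, so every cluster point of $\{x_{i,k}\}$ is critical.

If the iterates are bounded, their distance to the critical set therefore tends to zero, and a subsequence converges to a critical point. They are bounded whenever $f$ has bounded sublevel sets, because (6) bounds $f(z_k)$ from above.

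**Remark IV.3 (unbounded gradients).** Other algorithms are known to converge without Assumption III.1(c), (d) [8], [9], and the same holds for (3). The estimates (4), (6) and (8) use neither condition, so only (5) must be replaced.

Let $E_k=1+\sum_{l=2}^k\delta_l^2$, and let $C$ denote constants independent of $k$. Summing (6) gives $\sum_{l=2}^{k-1}\|u_l\|^2\le CE_k$, so $\|z_k-z_2\|\le C\sqrt{kE_k}$ by the Cauchy–Schwarz inequality. By (4) and the Lipschitz condition, $\|\nabla g_i(x_{i,k})\|\le C\sqrt{kE_k}$. Lemma IV.1 then yields
$$\delta_{k+1}\le\tau_{k+1}\Big(\delta_k+2\alpha\max_i\|\nabla g_i(x_{i,k})\|\Big)\le C\tau_{k+1}\sqrt{kE_k}.$$
Thus $E_{k+1}\le(1+Ck\tau_{k+1}^2)E_k$. Since $\sum_kk\tau_{k+1}^2<\infty$, the sequence $E_k$ is bounded, and $\delta_k=O(\sqrt k\,\tau_k)$. Geometric consensus, the first rate in Theorem IV.3 and Remark IV.2 therefore remain valid. In particular, $h$ may be the indicator function of a nonempty closed convex set.

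## V. Examples

Both examples satisfy Assumptions III.1 and III.2 and are solved in closed form.

**(1) The subscript of the tolerance.** Take $m=n=2$, $L=1/2$, $\alpha=1$ and
$$g_1(a,b)=-a-b,\qquad g_2(a,b)=-a+b,\qquad h(x)=2\max\{\|x\|-1,0\}.$$
Then $(1,0)$ minimizes $f$, and $\operatorname{prox}_{1,h}(v)=v/\|v\|$ for $1\le\|v\|\le3$.

Let $J$ be the $2\times2$ matrix with all entries $1/2$. Set $A(t)=J$ if $t=t(k)+1$ for some odd $k\ge3$, and $A(t)=(I+J)/2$ otherwise. Then $\Lambda_k=J$ for odd $k\ge3$. For even $k$, we have $\Lambda_k=J+\rho_k(I-J)$ with $\rho_k=2^{-(k+1)}$.

Start both agents at $(1,0)$. If $k$ is even and both agents are at $(1,0)$ at iteration $k-1$, then
$$v_{i,k}=(2,\pm\rho_k),\qquad \bar x_k=(c_k,0),\qquad c_k=\frac{2}{\sqrt{4+\rho_k^2}}<1.$$
The next iteration gives $v_{i,k+1}=(1+c_k,0)$ and $x_{i,k+1}=z_{k+1}=(1,0)$. So the pattern repeats, and $\varepsilon_{k+1}=0$. Since $h$ vanishes near $\bar x_k$,
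$$\operatorname{dist}\big(0,\ \nabla g(\bar x_k)+\partial_{\varepsilon_{k+1}}h(\bar x_k)\big)=\|\nabla g(\bar x_k)\|=1\qquad\text{for every even }k.$$
Hence $\varepsilon_k$ in Theorem IV.2 can be replaced neither by $\varepsilon_{k+1}$ nor by $0$.

**(2) Boundedness and the squared residual.** Take $n=1$, $L=2$, any admissible network, and
$$g_i(x)=\frac{x}{1+x^2},\qquad h(x)=\max\{-1-x,0\}.$$
The minimizer of $f$ is $-1$, and the critical points are $\pm1$.

Start all agents at $2$. They share a common iterate, which satisfies $x_{k+1}=x_k+\alpha|g'(x_k)|$. Since $g'$ has no zero in $[2,\infty)$, we get $x_k\to\infty$. Thus convergence to the critical set, asserted in [1, Remark IV.1], needs an extra hypothesis such as boundedness.

Moreover, $\varepsilon_k=0$ and $R_k=(x_{k+1}-x_k)/\alpha$, so $\sum_kR_k=\infty$. The average of the unsquared residuals is therefore not $O(1/T)$. The rate in [1, Remark IV.2] must be read for $R_k^2$, as in Theorem IV.3.

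## VI. Conclusion

The convergence theory of algorithm (3) rests on two estimates. The diameter of the local variables decays geometrically, and the objective decreases along the proximal point of the average up to an error quadratic in that diameter. These give the consensus, stationarity and rate theorems of [1], with one subscript corrected. A natural next question is how few consensus rounds per iteration preserve the same guarantees.

## References

[1] X. Jiang, X. Zeng, J. Sun, and J. Chen, "Distributed proximal gradient algorithm for non-smooth non-convex optimization over time-varying networks," arXiv:2103.02271, 2021.

[2] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Advances in Neural Information Processing Systems*, vol. 24, 2011, pp. 1458–1466.

[3] B. Gu, D. Wang, Z. Huo, and H. Huang, "Inexact proximal gradient methods for non-convex and non-smooth optimization," in *Proc. AAAI*, 2018, pp. 3093–3100.

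[4] S. Sra, "Nonconvex proximal-splitting: batch and incremental algorithms," arXiv:1109.0258, 2011.

[5] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

[6] A. I. Chen and A. Ozdaglar, "A fast distributed proximal-gradient method," in *Proc. 50th Allerton Conference*, 2012, pp. 601–608.

[7] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Transactions on Signal Processing*, vol. 66, no. 11, pp. 2834–2848, 2018.

[8] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Mathematical Programming*, vol. 176, pp. 497–544, 2019.

[9] R. Xin, S. Das, U. A. Khan, and S. Kar, "A stochastic proximal gradient framework for decentralized non-convex composite optimization: Topology-independent sample complexity and communication efficiency," arXiv:2110.01594, 2021.

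[10] K. Huang, S. Pu, and A. Nedić, "Distributed normal map-based stochastic proximal gradient methods over networks," arXiv:2412.13054, 2024.

[11] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, pp. 592–606, 2012.

[12] J. Hajnal, "Weak ergodicity in non-homogeneous Markov chains," *Proceedings of the Cambridge Philosophical Society*, vol. 54, pp. 233–246, 1958.

[13] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[14] A. Beck, *First-Order Methods in Optimization*. Philadelphia: SIAM, 2017.
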